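# The Price of Universal Truthfulness with Value-Maximizing Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value bidder wants the most valuable package whose price does not exceed its value. We ask what fraction of the optimal revenue a universally truthful, individually rational combinatorial auction can guarantee in expectation from such bidders when computation is unrestricted. For $n$ bidders, $m$ heterogeneous items and at most $k$ XOR bids per bidder, the answer is $1/\min\{n,\sqrt m,\log k\}$, up to factors polylogarithmic in $n$. The main step is an impossibility theorem: for general valuations on $O(n^2\log(n/\epsilon))$ items, no such auction guarantees more than $(1+\epsilon)/n$. Selling all items as one bundle is therefore optimal in terms of $n$, even against randomization, and the known ratio of order $1/\sqrt m$ is optimal in terms of $m$ up to a factor $O(\sqrt{\log m})$. In the other direction, we adapt a secretary algorithm of Rubinstein to obtain the ratio $\Omega(1/(\log n\log nk))$, though not in polynomial time.

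## 1. Introduction

Many bidders act for a principal who sets a spending limit for each package and takes back what is left. Such a bidder wants the best package he can afford and gains nothing from a lower price. Fadaei and Bichler (2016) call him a *value bidder* and describe his role in advertising and spectrum markets. Prices can keep a value bidder away from a package, but they cannot compensate him for accepting a worse one. The Vickrey–Clarke–Groves mechanism is therefore not truthful for him.

Fadaei and Bichler ask how much revenue must be sacrificed to restore truthfulness. They state a bound of $1/n$ for deterministic mechanisms, by an argument that uses anonymity. They then give a universally truthful randomized mechanism with a ratio of order $1/\sqrt m$.

Their evidence that $1/\sqrt m$ is the right ratio is the computational hardness of set packing. Hardness does not tell us what *incentives* cost. Winner determination is already hard for single-minded value bidders, yet these bidders can be served optimally by a truthful auction. It has remained possible that a randomized auction with an exact solver earns a constant fraction of the optimum in every market.

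We rule this out for universally truthful auctions, and we identify what determines the loss.

### 1.1 Our results

Let $\rho(n,m,k)$ be the best revenue ratio of a universally truthful, individually rational mechanism for $n$ value bidders, $m$ heterogeneous items and at most $k$ XOR bids per bidder. Running time and communication are unrestricted. Our main result is negative.

**Theorem.** *For every $n\ge2$ and $0<\epsilon\le1$ there are $m=O(n^2\log(n/\epsilon))$ and $k=2^{O(n\log(n/\epsilon))}$ with $\rho(n,m,k)\le(1+\epsilon)/n$. This holds even if all bid values lie in $[1,1+\epsilon]$.*

In the market we construct, all bidders can be served together, but a truthful auction almost never serves two of them. Every pair of bidders must agree on how to divide a small set of items. Each knows many acceptable divisions, but not which two are also acceptable to the other. Truthfulness forces a bidder's menu to be built without his own report. We show that if the menus are generous enough to produce agreement, the two bidders sometimes choose different divisions, which is infeasible.

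The construction needs many bids per bidder. Our second result shows that this is unavoidable.

**Theorem.** *There is a universally truthful, individually rational mechanism with ratio $\Omega(1/(\log n\log nk))$ for value bidders with at most $k$ XOR bids each. It solves set packing problems exactly.*

Thus, with polynomially many bids per bidder, incentives cost only a factor $O(\log^2 n)$, whatever the complementarities and the number of items. Together with the known mechanisms, the two theorems cover all parameters.

**Theorem.** *There are constants $c,C>0$ such that for all $n,m,k\ge2$, with $\Lambda=\min\{n,\sqrt m,\log k\}$,*
$$\frac{c}{\Lambda\log^2 n}\ \le\ \rho(n,m,k)\ \le\ \frac{C\log n}{\Lambda}.$$

### 1.2 Related literature

Besides Fadaei and Bichler (2016), the closest work is by Fotakis et al. (2013). They study auctions without money in which a bidder cannot overbid on the package he wins. Charging the bid turns such an auction into a truthful one for value bidders. They give universally truthful mechanisms that lose factors $O(\sqrt m)$ and $k$, and they show that a factor $5/4$ must be lost. We know of no earlier unconditional bound for universally truthful mechanisms that grows with the market. Our impossibility theorem also holds in their model.

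Mechanism design for value maximizers was further developed by Wilkens et al. (2016). Lu et al. (2023) obtain constant ratios for unit-demand bidders, and for additive bidders with divisible items in large markets. Liu et al. (2026) treat public valuations with private financial constraints.

Two kinds of known bounds look similar to ours. Nisan (2002) proves a bound close to $\sqrt m$ for protocols with limited communication. Babaioff et al. (2007) prove a nearly logarithmic bound for online algorithms. Neither applies to a sealed-bid auction that sees all bids and computes without limit.

We borrow several techniques. Encoding agreement by partitions of items follows Nisan (2002). Hiding common elements in random sets is familiar from set disjointness (Razborov, 1992). Removing correlation by conditioning on a few samples is the method of Montanari (2008) and Raghavendra and Tan (2012).

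The core of our mechanism is the sliding-window secretary algorithm of Rubinstein (2016), and its analysis follows his symmetry argument and union bound. We add that the algorithm can offer a menu and let the bidder choose, at a cost logarithmic in the number of bids. The sample that sets the price is used as in Dobzinski et al. (2012).

### 1.3 Paper structure

Section 2 fixes the model. Section 3 analyzes two bidders who must agree, and Section 4 derives the impossibility theorem. Section 5 presents the mechanism and combines the bounds. Section 6 concludes.

## 2. Preliminaries and notations

There are $n\ge2$ bidders and a set $J$ of $m$ indivisible items. We write $[R]=\{1,\dots,R\}$, and $\log$ has base 2.

Bidder $i$ has a private list of at most $k$ *bids*, each consisting of a nonempty package and a positive value. His value $v_i(S)$ is the largest value of a listed package contained in $S$, or $0$ if there is none. With $k=2^m$ this covers all monotone valuations with $v_i(\emptyset)=0$. If he receives $S$ and pays $p\ge0$, his utility is $v_i(S)$ when $p\le v_i(S)$, and $-\infty$ otherwise. He is *served* if $v_i(S)>0$.

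**Definition 1.** A deterministic mechanism maps reports to disjoint bundles and payments. It is *truthful* if, for all reports of the others, the true report maximizes a bidder's utility and gives him nonnegative utility. A *universally truthful* mechanism is a probability distribution over truthful deterministic mechanisms.

Individual rationality is thus part of truthfulness from now on. The optimal revenue is $\mathrm{OPT}=\max\sum_i v_i(S_i)$, taken over disjoint bundles. A mechanism has *ratio* $\rho$ if its expected revenue is at least $\rho\cdot\mathrm{OPT}$ on every profile. The number $\rho(n,m,k)$ is the supremum of the ratios of universally truthful mechanisms.

The *grand bundle auction* sells $J$ to the highest bidder at his bid, with ties broken by index. It is truthful and has ratio $1/n$.

We need only one consequence of truthfulness, a version of the thresholds of Fotakis et al. (2013). Fix values $c_1>c_2>\dots>c_R>0$. A listed package with value $c_s$ has *rank* $s$, so smaller ranks are better.

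**Lemma 1.** *For every truthful deterministic mechanism there are thresholds $\Theta_i(S,v_{-i})\in\{0,\dots,R\}$ with the following property. Suppose all bid values of bidder $i$ are among $c_1,\dots,c_R$, and call a listed package $S$ affordable if its rank is at most $\Theta_i(S,v_{-i})$. Then $i$ is served if and only if he has an affordable package. In that case his bundle contains an affordable package whose rank is smallest among his affordable packages.*

*Proof.* Let $\Theta_i(S,v_{-i})$ be the largest $s$ such that some report of $i$ wins a superset of $S$ for a payment of at most $c_s$. Set it to $0$ if there is no such $s$.

If a package of rank $s$ is affordable, some report gives $i$ utility at least $c_s$, so the true report does too. Conversely, suppose the true report gives him value $c_s$. Then his bundle contains a listed package of rank $s$, and he pays at most $c_s$. That package is therefore affordable. ∎

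## 3. Two bidders who must agree

By Lemma 1, each bidder takes his favorite from a menu determined by the others. The choices must be compatible.

**Example 1.** There are two items, $A$ and $B$, and two bidders who each want one item. The items can be divided as $(A,B)$ or as $(B,A)$. Suppose each bidder can afford his part of both divisions. If both prefer $A$, then bidder 1 chooses the first division and bidder 2 chooses the second. No truthful mechanism can offer these menus at this profile.

This section shows that such conflicts cannot be avoided when the common divisions are hidden among many others. Throughout, $T\ge16$ and $R$ are powers of two and $L$ is a positive integer, with
$$LT^{13}\le R\le 2^T. \tag{1}$$
We make no attempt to optimize exponents of $T$, since the number of items will depend only on $\log T$.

### 3.1 A single division

A bidder will have $L$ packages that use a given division. Their ranks form a vector $r\in[R]^L$, and their thresholds form an *offer* $\theta\in\{0,\dots,R\}^L$. The best affordable rank is
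$$\operatorname{best}(r,\theta)=\min\{r_\ell:\ r_\ell\le\theta_\ell\},\qquad \min\emptyset=\infty.$$

**Definition 2.** An *offer game* consists of a random public signal $\sigma$, rank vectors $r,r'$ and offers $\theta,\theta'$. Conditional on $\sigma$, the vectors $r$ and $r'$ are uniform on $[R]^L$, and the pair $(r,\theta')$ is independent of the pair $(r',\theta)$. The *outcome* is
$$(F,G)=\big(\operatorname{best}(r,\theta),\ \operatorname{best}(r',\theta')\big).$$
Two outcomes $(F_1,G_1)$ and $(F_2,G_2)$ *cross* if $F_1<F_2<\infty$ and $G_2<G_1<\infty$.

The offer to each player may depend arbitrarily on the ranks of the other. This can correlate $F$ and $G$, but not enough to prevent crossings.

**Lemma 2.** *In every offer game,*
$$\Pr[F,G<\infty]\le\frac5T+T^{56}\,\Pr[\text{two independent outcomes cross}].$$

*Proof.* Assume $\Pr[F,G<\infty]>5/T$. We show that the crossing probability is at least $T^{-56}$. Put $D=T^{12}$.

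*Step 1: choosing scales.* A *scale* is a power of two $s$ with $D\le s<R$. There are at most $T$ scales. Let $B_s=\{\ell:\theta_\ell>s\}$, and call $s$ *crowded* if $|B_s|>TR/s$.

By (1), $\Pr[F\le D]\le LD/R\le1/T$. The offer $\theta$ is independent of $r$. So if $s$ is the smallest crowded scale of $\theta$, then
$$\Pr[F>s\mid\theta]\le(1-s/R)^{|B_s|}\le e^{-T}\le1/T.$$
Hence $F$ lies in $(s,2s]$ for some crowded $s$ with probability at most $1/T$. The same two bounds hold for $G$, with sets $B'_{s'}$ defined from $\theta'$.

After these four events are removed, $F$ and $G$ are still both finite with probability at least $1/T$. There are therefore fixed scales $s,s'$ for which the event
$$\mathcal E=\{F\in(s,2s],\ G\in(s',2s'],\ |B_s|\le TR/s,\ |B'_{s'}|\le TR/s'\}$$
has probability at least $T^{-3}$.

Split $(s,2s]$ into $D$ consecutive intervals $\Delta_1,\dots,\Delta_D$ of equal length, and split $(s',2s']$ likewise into $\Delta'_1,\dots,\Delta'_D$. Give the *cell* $(u,u')$ the mass
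$$\mu(u,u')=\Pr[\mathcal E,\ F\in\Delta_u,\ G\in\Delta'_{u'}].$$

*Step 2: the mass is spread out.* We claim that
$$\Big(\sum_{u,u'}\mu(u,u')^2\Big)^{1/2}\le\frac{3T^2}{D}. \tag{2}$$
By convexity of the norm, it suffices to prove this conditional on $\sigma$. All probabilities in this step are so conditioned.

Let $B=B_s$ if $s$ is not crowded, and $B=\emptyset$ otherwise. Define $B'$ in the same way. Put $p=s/(DR)$ and $p'=s'/(DR)$. Then $\Pr[r_\ell\in\Delta_u]=p$ and $\Pr[r'_{\ell'}\in\Delta'_{u'}]=p'$, and always
$$p|B|\le T/D,\qquad p'|B'|\le T/D. \tag{3}$$
Define $L\times L$ matrices by
$$\begin{aligned}
W_u(\ell,\ell')&=\Pr[r_\ell\in\Delta_u,\ \ell'\in B'], &\quad \overline W(\ell,\ell')&=p\Pr[\ell'\in B'],\\
W'_{u'}(\ell,\ell')&=\Pr[r'_{\ell'}\in\Delta'_{u'},\ \ell\in B], &\quad \overline W{}'(\ell,\ell')&=p'\Pr[\ell\in B].
\end{aligned}$$
Let $C_u=W_u-\overline W$ and $C'_{u'}=W'_{u'}-\overline W{}'$. We use the entrywise inner product and its norm.

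On the event defining $\mu(u,u')$, some $\ell\in B$ has $r_\ell\in\Delta_u$ and some $\ell'\in B'$ has $r'_{\ell'}\in\Delta'_{u'}$. Since $(r,B')$ is independent of $(r',B)$,
$$\mu(u,u')\le\langle W_u,W'_{u'}\rangle
=\langle\overline W,W'_{u'}\rangle+\langle W_u,\overline W{}'\rangle-\langle\overline W,\overline W{}'\rangle+\langle C_u,C'_{u'}\rangle.$$
By (3), the first term satisfies
$$\langle\overline W,W'_{u'}\rangle=\sum_{\ell'}\Pr[\ell'\in B']\;\mathbb E\big[p|B|\,\mathbf 1\{r'_{\ell'}\in\Delta'_{u'}\}\big]\le\frac TD\,p'\,\mathbb E|B'|\le\Big(\frac TD\Big)^2.$$
The second term is symmetric, and $\langle\overline W,\overline W{}'\rangle\ge0$. Thus
$$\mu(u,u')\le2(T/D)^2+\|C_u\|\,\|C'_{u'}\|. \tag{4}$$

Fix $\ell'$ and let $f=\mathbf 1\{\ell'\in B'\}$. For each $\ell$,
$$\sum_u\frac{C_u(\ell,\ell')^2}{p}=\sum_u p\,\big(\mathbb E[f\mid r_\ell\in\Delta_u]-\mathbb Ef\big)^2\le\operatorname{Var}\big(\mathbb E[f\mid r_\ell]\big).$$
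The coordinates $r_\ell$ are independent, so the functions $\mathbb E[f\mid r_\ell]-\mathbb Ef$ are projections of $f$ onto orthogonal subspaces. Their variances therefore sum to at most $\mathbb Ef^2=\Pr[\ell'\in B']$. Summing over $\ell'$, and arguing symmetrically for the other player, we get
$$\sum_u\|C_u\|^2\le p\,\mathbb E|B'|,\qquad\sum_{u'}\|C'_{u'}\|^2\le p'\,\mathbb E|B|.$$
By (3), the product of these sums is at most $(T/D)^2$. Now (4) bounds the left side of (2) by $2T^2/D+T/D$, which proves the claim.

*Step 3: finding a crossing.* Call a cell *heavy* if its mass is at least $T^{-28}$. The other cells have total mass at most $D^2T^{-28}=T^{-4}$, so the heavy cells have total mass at least $T^{-3}/2$. By (2) and Cauchy–Schwarz, any $2D$ cells have total mass at most
$$\sqrt{2D}\cdot 3T^2/D<5T^{-4}<T^{-3}/2.$$
There are thus more than $2D$ heavy cells. Two of them have the same coordinate sum, so we may write them as $(u_1,u'_1)$ and $(u_2,u'_2)$ with $u_1<u_2$ and $u'_1>u'_2$. Two independent outcomes fall into these cells, in this order, with probability at least $T^{-56}$. They then cross. ∎

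### 3.2 Hidden divisions

Put $K=T^{500}$ and $Q=T^{600}$. A division will be described by a *position* $a\in[K]$ and a *name* $x\in[Q]$. A bidder accepts one name at each position. His *type* is a list $\alpha=(x_a,r_a)_{a\in[K]}$ with $x_a\in[Q]$ and $r_a\in[R]^L$.

**Definition 3.** The *planted distribution* first draws a uniform ordered pair of distinct positions $a_1,a_2$. It then draws types $\alpha=(x_a,r_a)_a$ and $\alpha'=(x'_a,r'_a)_a$ uniformly, subject to $x_{a_1}=x'_{a_1}$ and $x_{a_2}=x'_{a_2}$.

For each position $a$, let $\theta_a(\alpha')$ and $\theta'_a(\alpha)$ be offers that depend arbitrarily on the indicated type. The outcomes at the planted positions are
$$F_j=\operatorname{best}\big(r_{a_j},\theta_{a_j}(\alpha')\big),\qquad G_j=\operatorname{best}\big(r'_{a_j},\theta'_{a_j}(\alpha)\big),\qquad j=1,2.$$
These two outcomes need not be independent, because offers can be coordinated across positions. However, neither type reveals which positions are planted, and this makes coordination ineffective.

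**Lemma 3.** *If $(F_1,G_1)$ and $(F_2,G_2)$ cross with probability at most $T^{-57}$ under the planted distribution, then $\Pr[F_j,G_j<\infty]\le16/T$ for $j=1,2$.*

*Proof.* By symmetry we may take $j=1$. Put $M=3T^{115}$ and $N=2M^2+M$, so that $2N^2\le K$.

*Step 1: an auxiliary experiment.* A *probe* is a uniform element
$$w=(a,x,r,r')\in[K]\times[Q]\times[R]^L\times[R]^L.$$
Draw independent probes $w_1,\dots,w_N$ and $w'_3,\dots,w'_N$, and set $w'_1=w_1$ and $w'_2=w_2$.

If $w_1,\dots,w_N$ have distinct positions, form $\alpha$ by writing the entry $(x,r)$ of each probe at its position and filling the other positions uniformly. A probe with position $a$ then receives the offer $\theta'_a(\alpha)$. If the positions are not distinct, every probe receives the zero offer. In both cases, let $G_j$ be the best affordable rank of the vector $r'$ of $w_j$ under its offer.

Define $\alpha'$ and $F_1,\dots,F_N$ symmetrically from $w'_1,\dots,w'_N$, with the roles of $r$ and $r'$ exchanged and with independent filling.

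Both lists have distinct positions with probability at least $1-N^2/K\ge1/2$. Conditional on this, $(\alpha,\alpha',a_1,a_2)$ has the planted distribution, and the first two outcomes are those of the lemma. Otherwise all $F_j$ or all $G_j$ are infinite. So the first two outcomes cross with probability at most $T^{-57}$ in the experiment. It suffices to show that $\Pr[F_1,G_1<\infty]\le8/T$ there.

*Step 2: conditioning on some probes.* We measure entropy $H$ and mutual information $I$ in nats. The sequence $Z_j=(w_j,G_j)$ is exchangeable, and each $G_j$ takes at most $R+1\le e^T$ values. Let $P_\tau$ consist of the last $\tau$ terms of the sequence, and put
$$g_\tau=H(G_1\mid w_1,P_\tau)\in[0,T].$$
Some $\tau\in\{0,\dots,M-1\}$ satisfies $g_\tau-g_{\tau+1}\le T/M$. Fix it and write $P=P_\tau$. By exchangeability,
$$I(G_1;Z_2\mid w_1,P)=I(G_2;Z_1\mid w_2,P)=g_\tau-g_{\tau+1}\le T/M. \tag{5}$$

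The $M^2$ pairs $(w_1,w_2),\dots,(w_{2M^2-1},w_{2M^2})$ are independent of one another and of the probes in $P$. The rest of $P$ has entropy at most $MT$. Therefore
$$M^2\,I(w_1,w_2;P)\le I(w_1,\dots,w_{2M^2};P)\le MT. \tag{6}$$

Let $\kappa_P(\cdot\mid w)$ be the law of $G_1$ given $P$ and $w_1=w$. It is also the law of $G_2$ given $P$ and $w_2=w$. Where the condition has probability zero, let it be the point mass at $\infty$.

Compare the law of $(P,w_1,w_2,G_1,G_2)$ with the law in which $P,w_1,w_2$ are independent and each $G_j$ is drawn independently from $\kappa_P(\cdot\mid w_j)$. By the chain rule, the Kullback–Leibler divergence of the former from the latter is
$$I(w_1,w_2;P)+I(G_1;w_2\mid w_1,P)+I(G_2;Z_1\mid w_2,P).$$
By (5) and (6), this is at most $3T/M$. Construct $P'$ and $\kappa'_{P'}$ for the $F_j$ in the same way.

*Step 3: reduction to an offer game.* Define the *ideal law* as follows. Draw $P,P',w_1,w_2$ independently from their marginals. Then draw $G_j\sim\kappa_P(\cdot\mid w_j)$ and $F_j\sim\kappa'_{P'}(\cdot\mid w_j)$ independently for $j=1,2$.

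The pair $(w_1,w_2)$ has the same law in the experiment and under the ideal law. Given this pair, $(P,G_1,G_2)$ and $(P',F_1,F_2)$ are independent under both laws. The two divergences from Step 2 therefore add, to at most $6T/M$. By Pinsker's inequality, the total variation distance is at most $\sqrt{3T/M}=T^{-57}$.

Under the ideal law, fix $P$ and $P'$. The outcomes $(F_1,G_1)$ and $(F_2,G_2)$ are then independent and identically distributed. We check that they come from an offer game with signal $\sigma=(a,x)$.

In the experiment, write $w_1=(a,x,r,r')$. The vector $r'$ is independent of $P$, $(a,x,r)$ and the offer to this probe, taken together. We can thus sample $\kappa_P(\cdot\mid w)$ by drawing $\theta'$ from the law of that offer given $(P,a,x,r)$ and returning $\operatorname{best}(r',\theta')$. On conditions of probability zero we take $\theta'=0$. Likewise, $\theta$ is drawn using only $(P',a,x,r')$. This is an offer game.

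The ideal crossing probability is at most $2T^{-57}$. Lemma 2, averaged over $P$ and $P'$, gives $\Pr[F_1,G_1<\infty]\le7/T$ under the ideal law. In the experiment this probability is at most $7/T+T^{-57}\le8/T$. ∎

## 4. Universally truthful mechanisms for general value bidders

We now give every pair of bidders its own copy of the agreement problem. The copies are independent, so reports of third parties do not help a pair to agree.

**Theorem 1.** *For every $n\ge2$ and $0<\epsilon\le1$ there is a distribution over profiles with $O(n^2\log(n/\epsilon))$ items, $2^{O(n\log(n/\epsilon))}$ bids per bidder and bid values in $[1,1+\epsilon]$, such that:*

1. *every profile in its support has $\mathrm{OPT}\ge n$;*
2. *under every universally truthful mechanism, the expected total value of the allocation, and hence the expected revenue, is at most $1+\epsilon$.*

*In particular, no universally truthful mechanism for this market has a ratio above $(1+\epsilon)/n$.*

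*Proof.* Let $T$ be the smallest power of two with $T\ge2^{12}n^2/\epsilon$. Take $K$ and $Q$ as in Section 3.2, and put $L=K^{n-2}$ and $R=K^{n-1}$. Then $R\ge LT^{13}$. Moreover,
$$\frac{T}{\log T}\ge\frac{2^{12}n^2}{12+2\log n}\ge\frac{2^{12}n}{7}\ge500n,$$
so $R\le2^T$ and (1) holds. A package of rank $s$ will have value
$$c_s=1+\tfrac\epsilon2(1-s/R).$$

*Items.* Identify $[K]\times[Q]$ with $\{0,1\}^d$, where $d=1100\log T$. Each pair of bidders $i<j$ has its own $2d$ items, labeled by $[d]\times\{0,1\}$. A word $y\in\{0,1\}^d$ divides them as follows: the *share* of $i$ is $\{(b,y_b):b\in[d]\}$, and the share of $j$ is the complement. The share of $i$ under $y$ and the share of $j$ under $y'$ are disjoint exactly when $y=y'$. There are $dn(n-1)$ items in total.

*Bids.* Independently for each pair $\{i,j\}$, draw two planted positions and names as in Definition 3. Write $x^{ij}_a$ for the name that $i$ accepts at position $a$ in this pair.

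Bidder $i$ lists one package for every vector $(a_j)_{j\ne i}\in[K]^{n-1}$. It is the union, over $j\ne i$, of his shares under the words $(a_j,x^{ij}_{a_j})$. All packages receive independent uniform ranks in $[R]$. Each bidder thus has $K^{n-1}$ bids.

If every pair uses its first planted position, the bidders receive disjoint listed packages. Hence $\mathrm{OPT}\ge n$.

*One pair.* Fix a truthful deterministic mechanism and two bidders $i,j$. Condition on the names and planted positions of all other pairs, and on the ranks of all other bidders. This fixes every valuation except $v_i$ and $v_j$.

Group the packages of $i$ by the position they use in the pair $\{i,j\}$. Each group has $L$ packages, indexed by their positions $\ell\in[K]^{n-2}$ in the other pairs. So $v_i$ is determined by a type $\alpha=(x_a,r_a)_a$. Likewise, $v_j$ is determined by a type $\alpha'=(x'_a,r'_a)_a$. The two types have the planted distribution.

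Let $S_i(\ell,a,x)$ be the package of $i$ that uses the positions $\ell$ in the other pairs and the word $(a,x)$ in this pair. Define $S_j(\ell,a,x)$ likewise. With the thresholds of Lemma 1, set
$$\theta_a(\alpha')_\ell=\Theta_i\big(S_i(\ell,a,x'_a),\,v_{-i}\big),\qquad
\theta'_a(\alpha)_\ell=\Theta_j\big(S_j(\ell,a,x_a),\,v_{-j}\big).$$
Each offer uses the name accepted by the *other* bidder, so it depends only on the indicated type. At the planted positions the names agree. Thus $F_1,F_2$ are the best affordable ranks of $i$ at these positions, and $G_1,G_2$ are those of $j$.

Except with probability at most $K/Q=T^{-100}$, the names agree at no other position. Suppose this holds and both bidders are served. By Lemma 1, each bundle contains a best affordable package of its owner. These packages are disjoint, so they use the same word, and hence the same planted position. At this position both ranks are finite, and neither bidder has a better affordable rank at the other planted position. In particular, the outcomes do not cross.

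On the other hand, a crossing gives both bidders an affordable package, so both are served. Crossings therefore have probability at most $T^{-100}$. Lemma 3 now yields
$$\Pr[i\text{ and }j\text{ are both served}]\le2\cdot\frac{16}{T}+T^{-100}\le\frac{33}{T}.$$
This holds for every value of the conditioning, and hence unconditionally.

*All pairs.* The number of served bidders is at most one plus the number of served pairs. Its expectation is thus at most
$$1+\binom n2\frac{33}T\le1+\frac\epsilon4.$$
The expected total value is at most $(1+\epsilon/2)(1+\epsilon/4)\le1+\epsilon$. Averaging over deterministic mechanisms proves the second claim. ∎

The theorem bounds total value as well as revenue, so it applies to the auctions without money of Fotakis et al. (2013). It also holds when the packages are public and only their values are private. For this, announce all $(KQ)^{n-1}$ possible packages of each bidder and allow the value zero.

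**Corollary 1.** *Let $n,m,k\ge2$ and $\Lambda=\min\{n,\sqrt m,\log k\}$.*

1. *For fixed $n$, the infimum of $\rho(n,m,k)$ over $m$ and $k$ is exactly $1/n$.*
2. *If $n\ge\sqrt m$, then $\rho(n,m,2^m)=O\big(\sqrt{(\log m)/m}\big)$.*
3. *If $k\ge4$, $n\ge\log k$ and $m\ge\log^2k$, then $\rho(n,m,k)=O(\log\log k/\log k)$.*
4. *In all cases, $\rho(n,m,k)=O((\log n)/\Lambda)$.*

*Proof.* The first claim follows from Theorem 1 and the grand bundle auction.

The proof of Theorem 1 is unaffected by additional bidders without bids or by additional worthless items. With $\epsilon=1$, it gives a constant $C$ such that $\rho(n,m,k)\le2/n_0$ whenever
$$2\le n_0\le n,\qquad Cn_0^2\log n_0\le m,\qquad Cn_0\log n_0\le\log k.$$
For the remaining claims, let $n_0$ be a small constant multiple of $\sqrt{m/\log m}$, of $\log k/\log\log k$, and of $\Lambda/\log n$, respectively, rounded down. If this number is below 2, the claim follows from $\rho\le1$. ∎

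## 5. A randomized mechanism for bidders with few bids

We first sell at a given price $t>0$. For a set $X$ of bidders and a set $U$ of items, let $\nu_t(X,U)$ be the largest number of bidders in $X$ who can receive disjoint subsets of $U$, each worth at least $t$ to its recipient.

The following auction is a menu version of the algorithm of Rubinstein (2016). Half of the bidders only report, and they stand in for the buyers who have not yet been visited. A buyer may take any package that does not reduce the number of remaining reporters who could be served.

**Definition 4 (Window auction at price $t$ for a bidder set $X$).**

1. Split $X$ into $h$ pairs in a fixed way, adding a bidder without bids if necessary. In pair $s$, a fair coin selects a *reporter* $e_s$. The other member is the *buyer* $b_s$. Reporters receive nothing and pay nothing. Put $A_s=\{e_{s+1},\dots,e_h\}$ and $U_1=J$.
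2. For $s=1,\dots,h$, form the menu
$$\mathcal M_s=\{S\subseteq U_s:\ \nu_t(A_s,U_s\setminus S)=\nu_t(A_s,U_s)\}.$$
If $b_s$ has a bid of value at least $t$ on a package in $\mathcal M_s$, he wins a highest such bid and pays $t$. Let $U_{s+1}$ be the set of items still unsold.

**Lemma 4.** *The window auction is universally truthful. If every bidder has at most $k$ bids, the number $Y$ of sales satisfies*
$$\nu_t(X,J)\le5+5\ln(4kn)\,\mathbb EY.$$

*Proof.* Fix the coins. Reporters cannot affect their utility, and a buyer cannot affect his menu or the price. The menu is closed under subsets, so its most valuable package can be taken to be one that he lists. The true report therefore gives him the best package he can afford.

We may assume $X\ne\emptyset$. Define
$$\xi_s=\nu_t(A_s\cup\{e_s\},U_s)-\nu_t(A_s,U_s),\qquad
\eta_s=\nu_t(A_s\cup\{b_s\},U_s)-\nu_t(A_s,U_s).$$
Both numbers lie in $\{0,1\}$. We have $\eta_s=1$ exactly when $b_s$ can receive value at least $t$ together with $\nu_t(A_s,U_s)$ reporters from $A_s$. This is the condition for a sale, so $Y=\sum_s\eta_s$. A sale preserves $\nu_t(A_s,\cdot)$, so the sum of the $\xi_s$ telescopes to $\nu_t(A_0,J)$. Each bidder is a reporter with probability $1/2$, and hence
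$$\mathbb E\sum_s\xi_s\ge\tfrac12\,\nu_t(X,J). \tag{7}$$

A *script* $\pi$ specifies for each pair either no package or one of the at most $2k$ packages listed by its members. Let $|\pi|$ be the number of packages it specifies. By removing these packages in turn, a script defines sets $U_s$ that do not depend on the coins. Define $\xi^\pi_s$ and $\eta^\pi_s$ by the formulas above, using these sets.

Fix $\pi$ and reveal the coins from the last pair to the first. Given the later coins, the coin of pair $s$ only decides which of two known bits is $\xi_s^\pi$ and which is $\eta_s^\pi$. The conditional expectation of $(3/2)^{\xi^\pi_s}(1/2)^{\eta^\pi_s}$ is therefore $1$ or $3/4$. It follows that
$$\mathbb E\prod_s(3/2)^{\xi^\pi_s}(1/2)^{\eta^\pi_s}\le1.$$

Multiply by $(2kh)^{-|\pi|}$ and sum over all scripts. The weights total at most $(1+1/h)^h\le e$. Keeping only the script that the auction actually follows, we obtain
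$$\mathbb E\Big[(3/2)^{\sum_s\xi_s}\,(4kh)^{-Y}\Big]\le e.$$
Jensen's inequality gives $\ln(3/2)\,\mathbb E\sum_s\xi_s\le1+\ln(4kh)\,\mathbb EY$. The claim follows from (7), $h\le n$ and $2/\ln(3/2)<5$. ∎

It remains to choose the price. The mechanism does not need to know $k$.

**Definition 5 (Randomized window mechanism).** With probability $1/2$, run the grand bundle auction. Otherwise:

1. Put each bidder into a sample independently with probability $1/2$. Sampled bidders receive nothing and pay nothing. Let $V$ be their largest value for $J$. Stop if the sample is empty or $V=0$.
2. Draw $j$ uniformly from $\{0,\dots,q\}$, where $q=\lceil\log n\rceil$. Run the window auction at price $t_j=V2^{-j}$ for the set $X$ of unsampled bidders.

**Theorem 2.** *The randomized window mechanism is universally truthful. If every bidder has at most $k$ bids, its expected revenue is at least*
$$\frac{\mathrm{OPT}}{80\,(1+\lceil\log n\rceil)\ln(4kn)}.$$

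*Proof.* The price depends only on bidders who cannot win, so truthfulness follows from Lemma 4.

Let $V^*=\max_iv_i(J)$ be attained by bidder $i^*$. We may assume $V^*>0$. Condition on the event, of probability $1/4$, that the second branch is chosen and $i^*$ is sampled. Then $V=V^*$.

Let $o_i\le V^*$ be the value of bidder $i$ in a fixed optimal allocation. Either $o_i<V^*/n$, or $t_j\le o_i\le2t_j$ for some $j$. Hence
$$\sum_{i\in X}o_i\le V^*+2\sum_{j=0}^q t_j\,\nu_{t_j}(X,J).$$
The left side has conditional expectation at least $(\mathrm{OPT}-V^*)/2$.

Let $\Gamma$ be the sum over $j$ of the conditional expected revenues of the window auctions at the prices $t_j$. Lemma 4 and $\sum_jt_j\le2V^*$ give
$$\mathrm{OPT}\le43V^*+20\ln(4kn)\,\Gamma.$$
The expected revenue of the mechanism is at least $V^*/2+\Gamma/(4(q+1))$. Multiplying this by $80(q+1)\ln(4kn)$, which exceeds $86$, gives at least $\mathrm{OPT}$. ∎

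We can now combine the bounds. We use one earlier result: for general value bidders there is a universally truthful mechanism with expected revenue $\Omega(\mathrm{OPT}/\sqrt m)$. This is Theorem 9 of Fadaei and Bichler (2016) with failure probability $1/2$. It also follows by charging the bids in the corresponding mechanism of Fotakis et al. (2013).

**Theorem 3.** *There are constants $c,C>0$ such that for all $n,m,k\ge2$, with $\Lambda=\min\{n,\sqrt m,\log k\}$,*
$$\frac{c}{\Lambda\log^2 n}\le\rho(n,m,k)\le\frac{C\log n}{\Lambda}.$$

*Proof.* The right inequality is part 4 of Corollary 1. For the left one, use the grand bundle auction if $\Lambda=n$, and the mechanism just cited if $\Lambda=\sqrt m$. If $\Lambda=\log k$, use Theorem 2 together with $\log(nk)\le2\log n\log k$. ∎

## 6. Conclusions

With quasilinear bidders and unrestricted computation, the optimal allocation can be implemented truthfully. With general value bidders, universal truthfulness alone can cost the full factor $n$. It can also cost a factor of order $\sqrt{m/\log m}$, so more computing power cannot substantially improve the worst-case ratio of the known randomized mechanisms.

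The size of the bids determines when such losses occur. Up to factors polylogarithmic in $n$, the loss equals the logarithm of the number of XOR bids per bidder until it reaches $n$ or $\sqrt m$. For bidders with polynomially many bids, incentives cost at most a factor $O(\log^2 n)$.

Our bounds in Theorem 3 differ by a factor $O(\log^3 n)$, and closing this gap remains open. The impossibility theorem uses heterogeneous items, complementarities, and truthfulness for every outcome of the coins. It makes no claim about multi-unit markets, complement-free valuations, or mechanisms that are truthful only in expectation.
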